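# DPDuel: Optimal Dimension-Free Private Optimization without Gradients or Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training from function values alone can scale to large models only if its error and cost do not grow with the dimension $d$. For smooth losses whose Hessians are dominated by one matrix of effective rank $r$, DPZero attains squared gradient norm $O(\log(nd)\sqrt{r\log(1/\delta)}/(n\varepsilon))$. We determine the optimal dimension-free rate up to universal constants, jointly in the sample size, the privacy parameters and the number of function evaluations. Our algorithm, DPDuel, needs only Lipschitz losses, a bound on the initial gap and an upper bound on the Laplacian of the average loss. It removes the factor $\log(nd)$, and its $O(n^2\varepsilon^2/\log(1/\delta))$ expected evaluations do not grow with $r$. Under pure differential privacy it attains $O((r/(n\varepsilon))^{2/3})$. Matching lower bounds hold even for smooth convex losses.

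## 1 Introduction

Zeroth-order methods fine-tune language models with about the memory needed for inference [18]. They also combine well with differential privacy (DP), because a step depends on the data through a single scalar. The underlying problem is

$$\min_{x\in\mathbb R^d}F_S(x):=\frac1n\sum_{i=1}^n f(x;\xi_i),$$

where $S=(\xi_1,\dots,\xi_n)$ is private and each loss is $L$-Lipschitz and possibly nonconvex.

Zhang, Li, Thekumparampil, Oh and He [25, Theorem 3] obtained the first nearly dimension-independent private zeroth-order guarantee. They assume that every loss is $\ell$-smooth, that $|F_S|\le B$ along the trajectory, and that one matrix $H$ satisfies

$$-H\preceq\nabla^2F_S(x)\preceq H\ \text{ for all }x,\qquad \|H\|_2\le\ell,\qquad \operatorname{tr}H\le r\|H\|_2. \tag{1}$$

Write $\Lambda=\log(e+\varepsilon/\delta)$, and let $D$ bound the initial gap. Their algorithm DPZero uses $\Theta(n^2\varepsilon\sqrt{r/\Lambda})$ evaluations and achieves

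$$\mathbb E\|\nabla F_S(\hat x)\|^2=O\Big(\big(D\ell+L^2\log\Gamma\big)\frac{\sqrt{r\Lambda}}{n\varepsilon}\Big), \tag{2}$$

where $\Gamma$ grows polynomially in $n,d,r$ and $B$. They leave open mini-batching, pure DP, nonsmooth objectives, population guarantees, and the use of variance reduction to improve the rate and the cost. This leads to the question: *What is the best dimension-free guarantee for a private zeroth-order method, and how much curvature information does it need?* We give three results.

- We prove a lower bound in terms of $n,\varepsilon,\delta$ and the number of evaluations (Theorem 1 in Section 3). It holds under (1), and shows that no method can improve the power of $n$ in (2) while staying nearly dimension-independent.

- We introduce DPDuel, which matches this lower bound up to a universal constant (Theorem 2 in Section 4). It removes $\log\Gamma$ from (2), saves a factor of order $\sqrt{r\Lambda}/\varepsilon$ in evaluations, and covers $\delta=0$.

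- We replace smoothness, the bound $B$ and condition (1) by the single inequality $\operatorname{tr}\nabla^2F_S\le\tau$. This can improve (2) polynomially. For a softmax layer with $N$ classes, a factor $\sqrt N$ becomes $\sqrt{\log N}$ (Remark 3.2).

### 1.1 Related Works

**Zeroth-order optimization.** Malladi et al. [18] and Yue et al. [24] replaced the dimension by trace-type quantities of the Hessian for smooth nonprivate problems. Moving to the better of several random points is classical direct search; see [3]. A final phase that selects among candidates appears in Ghadimi and Lan [13]. We use both ideas, but our descent analysis needs no bound on individual Hessian eigenvalues.

**Differentially private optimization.** With gradients, variance reduction gives squared gradient norm $\tilde O((\sqrt d/(n\varepsilon))^{4/3})$ [1, 21], and a warm start improves this in low dimension [17]. Private methods for general nonsmooth losses find Goldstein stationary points at dimension-dependent rates [16, 26].

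Among methods related to DPZero, Tang et al. [20] use subsampling and Laplace noise without a convergence rate. Bao et al. [2] clip several finite differences jointly. Gong and Li [14] avoid the factor $\log d$ using public gradients, at the price of an additive error from the mismatch between datasets. The recent bound of Ying et al. [23] is polynomial in $d$. To our knowledge, (2) remains the best published zeroth-order bound under (1) without public data.

For convex excess risk, Gopi, Lee and Liu [15] already use $\tilde O(n^2\varepsilon^2)$ function values, with dimension-dependent error. Our query lower bound uses Gaussian linear losses, following the approach of [10, 15]. Our privacy lower bound uses the reduction to mean estimation of Arora et al. [1], with the dimension tuned to the trace. The mean estimation step adapts fingerprinting and group privacy arguments [7, 19].

Per-sample cumulative privacy budgets are due to Feldman and Zrnic [12]. Tracking such budgets directly requires evaluating every sample in every round. Our look-back filter enforces one with constant expected overhead per sampled point. Privatizing a direction with a biased coin is familiar from local DP [9].

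## 2 Preliminaries

**Notation.** Vector norms are Euclidean, and $\operatorname{clip}(y)=\max\{-1,\min\{1,y\}\}$. The letters $c,C$ denote positive universal constants. We set $\Lambda=\infty$ when $\delta=0$.

### 2.1 Differential Privacy

**Definition 2.1** ([11]). Datasets are neighbors if they differ in one entry. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in O)\le e^\varepsilon\mathbb P(\mathcal A(S')\in O)+\delta$ for all neighbors $S,S'$ and events $O$. The case $\delta=0$ is called pure DP.

Iterating the definition over datasets that differ in $g$ entries gives

$$\mathbb P(\mathcal A(S)\in O)\le e^{g\varepsilon}\big(\mathbb P(\mathcal A(S')\in O)+g\delta\big). \tag{3}$$

### 2.2 Zeroth-Order Optimization

A *query* $(x,i)$ returns the exact value $f(x;\xi_i)$. We query at Gaussian perturbations and control the answers with the following fact.

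**Lemma 2.2** (Gaussian concentration [4, Theorem 5.5]). If $h$ is $\sigma$-Lipschitz and $w$ is a standard Gaussian vector, then $X=h(w)-\mathbb Eh(w)$ satisfies $\mathbb Ee^{\gamma X}\le e^{\gamma^2\sigma^2/2}$ for all $\gamma\in\mathbb R$.

Any $X$ with this bound satisfies

$$\mathbb EX^2\le\sigma^2,\qquad \mathbb Ee^{X^2/(4\sigma^2)}\le\sqrt2. \tag{4}$$

The second inequality follows by averaging over $\gamma\sim\mathcal N(0,1/(2\sigma^2))$.

## 3 Privacy and Queries Limit Every Dimension-Free Rate

### 3.1 A Laplacian Bound Generalizes Low Effective Rank

**Assumption 3.1.** For given $x_0$ and $L,D,\tau>0$, each $f(\cdot;\xi_i)$ is $L$-Lipschitz, $F_S(x_0)-\inf F_S\le D$, and $\operatorname{tr}\nabla^2F_S\le\tau$ in the sense of distributions. The last condition means that $\int F_S\operatorname{tr}\nabla^2\psi\le\tau\int\psi$ for every nonnegative $\psi\in C_c^\infty(\mathbb R^d)$.

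Condition (1) gives the Laplacian bound with $\tau=r\ell$. Assumption 3.1 also allows rotating eigenspaces, arbitrarily large eigenvalues that cancel, and concave kinks. Convex kinks in $F_S$ are excluded.

**Remark 3.2.** Consider cross-entropy for a softmax layer with $N$ classes, a bias, and features of norm at most one. Starting from zero, Assumption 3.1 holds with $L=\tau=2$ and $D=\log N$.

Now set the weights to zero and send biases $i$ and $j$ to infinity together. The curvature along the bias direction $(e_i-e_j)/\sqrt2$ tends to $1/2$. Taking disjoint pairs shows that (1) forces $r\ell\ge\operatorname{tr}H\ge\lfloor N/2\rfloor/2$. When the initial gap is at least a constant, (2) therefore carries a factor $\Omega(\sqrt N)$. Theorem 2 has $O(\sqrt{\log N})$ in its place.

### 3.2 The Lower Bound Holds Even for Convex Losses

For a query budget $Q\in(0,\infty]$, define $\kappa=\max\{1,D\tau/L^2\}$ and

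$$\nu=\min\left\{1,\ \sqrt{\frac\kappa Q}+\min\Big\{\frac{\sqrt{\kappa\Lambda}}{n\varepsilon},\ \Big(\frac{\kappa}{n\varepsilon}\Big)^{2/3}\Big\}\right\}. \tag{5}$$

Call a dataset *admissible* if it satisfies Assumption 3.1.

**Theorem 1.** *Let $0<\varepsilon\le1$, $0\le\delta\le(100n)^{-2}$, $D\tau\ge L^2$ and $d\ge10^5\kappa/\nu$. There are an $L$-Lipschitz convex loss $f$ and a fixed matrix $H_0$ with*

$$0\preceq\nabla^2f(x;\xi)\preceq H_0,\qquad \operatorname{tr}H_0=\tau/2,\qquad \|H_0\|_2\le L^2/D,$$

*for which the following holds. If an $(\varepsilon,\delta)$-DP algorithm makes at most $Q$ expected queries on each admissible dataset, then on some admissible dataset*

$$\mathbb E\|\nabla F_S(\hat x)\|^2\ge cL^2\nu .$$

*For $Q=\infty$, the algorithm may have unrestricted access to the data.*

The proof is in Appendix B.

**Remark 3.3.** Suppose $\tau=r\ell$, $r\ge2$ and $D\ell\ge L^2$. Adding an eigenvalue $\ell$ to $H_0$ in an unused coordinate shows that the hard instances satisfy (1). Their dimension is polynomial in $n$ and $\kappa$. Hence the rate $(\sqrt r/(n\varepsilon))^{4/3}$, the natural analogue of [1, 21], is impossible under (1), even with extra factors polylogarithmic in $d$.

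## 4 DPDuel: Optimal Dimension-Free Private Zeroth-Order Optimization

The algorithm rests on three ideas.

**One private bit per step.** We draw two Gaussian perturbations of the current point and choose between them with a coin that favors the lower loss. The Laplacian bounds the average increase over the two points. The bias of the coin gains a multiple of their absolute difference. A Brownian motion argument shows that if this gain is small, then the true gradient is likely to be small at a nearby random point.

**A look-back filter.** Round $t$ has a center $y_t$, a radius $\rho_t$ and fresh independent $u_t,v_t\sim\mathcal N(0,I_d)$. Define

$$Y_t(\xi)=\frac{f(y_t+\rho_tu_t;\xi)-f(y_t+\rho_tv_t;\xi)}{\rho_tL},$$

with $Y_t=0$ for $t\le0$. A clipping threshold that is rarely reached must grow logarithmically, which causes the factor $\log\Gamma$ in (2). We instead keep a value whenever *some* window ending at that value has small mean square:

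$$\tilde Y_t(\xi)=\begin{cases}Y_t(\xi)&\text{if }\sum_{j=t-m+1}^tY_j(\xi)^2\le9m\text{ for some }m\in\{1,\dots,2T\},\\0&\text{otherwise.}\end{cases} \tag{6}$$

Here $T$ is the number of descent steps. We try $m=1,2,\dots$, evaluating the sample at earlier query points as needed, and stop at the first success. The rule does not depend on when the sample was drawn before.

**Selection with the same primitive.** Descent produces a good candidate with constant probability. Further coins, taken at a small radius, detect candidates with large gradients. The Laplacian bound makes these finite differences accurate at random points, even without smoothness.

For a target accuracy $a\in(0,1]$, set

$$T=\Big\lceil\frac\kappa{a^2}\Big\rceil,\quad b=\Big\lceil\frac1{a^2}\Big\rceil,\quad K=\lfloor\sqrt T\rfloor,\quad s=\frac{aL}\tau,\quad\lambda=\frac{sa^6}{200d^2T},$$

$$\phi_1(y)=\frac12+\frac14\operatorname{clip}\Big(\frac ya\Big),\qquad\phi_2(y)=\frac14+\frac12\min\Big\{1,\frac{|y|}{1000a}\Big\}.$$

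> **Algorithm 1: DPDuel**
>
> *The $t$-th call to* Coin$(y_t,\rho_t,\phi)$ draws $u_t,v_t$ and fresh independent uniform indices $i_1,\dots,i_b\in\{1,\dots,n\}$. It computes $\hat Y_t=\frac1b\sum_{j=1}^b\tilde Y_t(\xi_{i_j})$ and returns $B_t\sim\mathrm{Bernoulli}(\phi(\hat Y_t))$.
>
> 1. For $t=1,\dots,T$, call Coin$(x_{t-1},s,\phi_1)$. Set $x_t=x_{t-1}+sv_t$ if $B_t=1$, and $x_t=x_{t-1}+su_t$ otherwise.
> 2. For $j=1,\dots,K$, set $z_j=x_{J_j}+s\sqrt{U_j}\,w_j$, with independent $J_j\sim\mathrm{Unif}\{0,\dots,T-1\}$, $U_j\sim\mathrm{Unif}(0,1)$ and $w_j\sim\mathcal N(0,I_d)$.
> 3. For each $j$, call Coin$(z_j,\lambda,\phi_2)$ a total of $K$ times.
>
> **Output** the candidate $\hat x=z_j$ with the fewest ones, breaking ties by index.

There are at most $2T$ rounds. Each candidate has a density, so by Rademacher's theorem a Lipschitz $F_S$ is almost surely differentiable at $\hat x$.

**Theorem 2.** *Let $0\le\delta<1$, $0<\varepsilon\le2\Lambda$ and $a\in(0,1]$. For arbitrary measurable losses, Algorithm 1 is*

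$$(\varepsilon,\delta)\text{-DP if }\ a^2\ge\frac{34\sqrt{\kappa\Lambda}}{n\varepsilon},\qquad(\varepsilon,0)\text{-DP if }\ a^3\ge\frac{34\kappa}{n\varepsilon}.$$

*Under Assumption 3.1, it makes at most $32\kappa/a^4$ queries in expectation, and*

$$\mathbb P\big(\|\nabla F_S(\hat x)\|>1000aL\big)\le Ca^2,\qquad\mathbb E\|\nabla F_S(\hat x)\|^2\le Ca^2L^2 .$$

*Consequently, for every $d$ and $Q$, there is an $(\varepsilon,\delta)$-DP algorithm that, under Assumption 3.1, makes at most $Q$ expected queries and satisfies*

$$\mathbb E\|\nabla F_S(\hat x)\|^2\le CL^2\nu .$$

The proof is in Appendix C.

**Remark 4.1.** In the range of Theorem 1, the minimax error is therefore $\Theta(L^2\nu)$. Under (1) we have $L^2\sqrt\kappa\le(D\ell+L^2)\sqrt r$, so Theorem 2 gives (2) with $\log\Gamma$ replaced by one. Table 1 compares the guarantees. Since $\nu$ contains $\sqrt{\kappa/Q}$, both query counts for DPDuel are optimal for their errors.

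**Table 1.** Guarantees for constant $L,\ell,D$ and $\tau=r\ell$.

| Method | Curvature condition | Squared gradient norm | Queries |
|---|---|---|---|
| DPZero, $\delta>0$ | smoothness and (1) | $\log\Gamma\cdot\sqrt{r\Lambda}/(n\varepsilon)$ | $n^2\varepsilon\sqrt{r/\Lambda}$ |
| DPDuel, $\delta>0$ | $\operatorname{tr}\nabla^2F_S\le\tau$ | $\sqrt{r\Lambda}/(n\varepsilon)$ | $n^2\varepsilon^2/\Lambda$ |
| DPDuel, $\delta=0$ | $\operatorname{tr}\nabla^2F_S\le\tau$ | $(r/(n\varepsilon))^{2/3}$ | $(n\varepsilon)^{4/3}/r^{1/3}$ |

**Remark 4.2.** The dimension enters the parameters only through the radius $\lambda$. Unlike the tuning in [25], ours uses an upper bound $D$ on the gap. For nonnegative losses, any public bound on the initial loss serves. Incorrect values of $L,D,\tau$ never affect privacy. The sampled indices and the running time are not released.

**Remark 4.3.** For independent samples and differentiable losses, the algorithm also attains squared population gradient norm $O(L^2(\nu+\kappa^{1/3}n^{-2/3}))$; see Appendix D. We do not claim that the additional term is optimal.

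## 5 Conclusion

Equation (5) gives the optimal dimension-free trade-off among stationarity, privacy and function evaluations. A one-sided Laplacian bound suffices to attain it, and adding smoothness and convexity does not improve it. Our results are theoretical, and the constants are not optimized. The optimal rates below the dimension threshold of Theorem 1, and for the population loss, are not settled here.

## Appendix A. Technical Lemmas

In Lemmas A.1 and A.2, $F$ is $L$-Lipschitz and $\operatorname{tr}\nabla^2F\le\tau$ in distributions. Fix $x$ and $s>0$. Let $u,w\sim\mathcal N(0,I_d)$ and $U\sim\mathrm{Unif}(0,1)$ be independent, and put $z=x+s\sqrt U\,w$. Define

$$\bar F(x)=\mathbb EF(x+su),\qquad V(x)=\frac{\mathbb E|F(x+su)-\bar F(x)|}{sL},\qquad A(x)=\frac{F(x)+\tau s^2/2-\bar F(x)}{sL}.$$

It suffices to prove both lemmas for smooth $F$ with bounded Hessian. Indeed, convolution with a nonnegative compactly supported mollifier preserves both hypotheses. The mollified functions converge uniformly, and their gradients converge almost everywhere. Since $z$ has a density, the conclusions pass to the limit by Fatou's lemma.

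The first proof uses the stopping argument behind weak-type inequalities for martingale square functions [6].

**Lemma A.1.** *We have $A(x)\ge0$, and for every $g>0$,*

$$\mathbb P\big(\|\nabla F(z)\|>gL\big)\le\frac{2\big(V(x)+2A(x)\big)}g .$$

*Proof.* Let $W$ be a standard Brownian motion independent of $U$. Itô's formula gives $F(x+W_t)=F(x)+\tau t/2+M_t-R_t$, where

$$M_t=\int_0^t\nabla F(x+W_\theta)^\top dW_\theta,\qquad R_t=\frac12\int_0^t\big(\tau-\operatorname{tr}\nabla^2F(x+W_\theta)\big)\,d\theta\ge0 .$$

Taking expectations shows $\mathbb ER_{s^2}=sLA(x)$, so $A(x)\ge0$. Moreover,

$$M_{s^2}=\big(F(x+W_{s^2})-\bar F(x)\big)+\big(R_{s^2}-\mathbb ER_{s^2}\big).$$

Hence $\mathbb E|M_{s^2}|\le m:=sL(V(x)+2A(x))$.

Put $h=sLg$, and let $\sigma$ be the first time $|M|$ reaches $h$, capped at $s^2$. Optional stopping gives $\mathbb E|M_\sigma|\le m$. By Markov's inequality and the Itô isometry,

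$$\mathbb P(\sigma<s^2)\le\frac mh,\qquad\mathbb E\int_0^\sigma\|\nabla F(x+W_t)\|^2dt=\mathbb EM_\sigma^2\le hm .$$

The point $z$ has the law of $x+W_{s^2U}$. Splitting on whether $\sigma<s^2$, the probability in the lemma is at most $m/h+hm/(s^2g^2L^2)=2m/h$. ∎

**Lemma A.2.** *Suppose $\tau s\le L$. For $\lambda>0$, let*

$$\operatorname{err}(z)=\frac{\mathbb E_u|F(z+\lambda u)-F(z)-\lambda u^\top\nabla F(z)|}{\lambda L}.$$

*Then $\mathbb E\operatorname{err}(z)\le d\sqrt{12\lambda/s}$.*

*Proof.* Fix $h\in\mathbb R^d$ and condition on $\sigma=s\sqrt U$. For a bounded smooth vector field $X$ with bounded derivative, Gaussian integration by parts gives

$$|\mathbb E\operatorname{div}X(z)|=\frac{|\mathbb E\,w^\top X(z)|}\sigma\le\frac{\sqrt d}\sigma\sup\|X\|. \tag{7}$$

Apply (7) to $\nabla F$, and use $|y|\le2\tau-y$ for $y\le\tau$. This yields $\mathbb E|\operatorname{tr}\nabla^2F(z)|\le2\tau+L\sqrt d/\sigma$. The same bound holds at $z+h$.

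Let $G=F(\cdot+h)-F$, so that $|G|\le L\|h\|$ and $\|\nabla G\|\le2L$. We have $\|\nabla G\|^2=\operatorname{div}(G\nabla G)-G\operatorname{tr}\nabla^2G$. Applying (7) to $G\nabla G$ gives

$$\mathbb E\big[\|\nabla G(z)\|^2\mid U\big]\le4L\|h\|\big(\tau+L\sqrt d/\sigma\big).$$

Since $\mathbb E[1/\sigma]=2/s$ and $\tau\le L/s$,

$$\mathbb E\|\nabla F(z+h)-\nabla F(z)\|^2\le12L^2\|h\|\sqrt d/s .$$

Taking $h=\theta\lambda u$ for $\theta\in[0,1]$ and using Jensen's inequality,

$$\mathbb E\operatorname{err}(z)\le\frac1L\int_0^1\mathbb E\big[\|u\|\,\|\nabla F(z+\theta\lambda u)-\nabla F(z)\|\big]d\theta\le\Big(\frac{12\lambda\sqrt d}s\Big)^{1/2}\mathbb E\|u\|^{3/2}.$$

Finally, $\mathbb E\|u\|^{3/2}\le d^{3/4}$. ∎

Part (i) of the next lemma is the covering argument from the one-sided maximal inequality [8].

**Lemma A.3.** *The filter (6) has the following properties.*

*(i) For any real sequence $(Y_t)$ of length at most $2T$, we have $\sum_t\tilde Y_t^2\le36T$.*

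*(ii) If the losses are $L$-Lipschitz, each sampled index costs at most four queries in expectation. Its value is rejected with probability at most $4^{-T}$.*

*Proof.* (i) Take the last accepted time and a window that certifies it. Then take the last accepted time before that window, and repeat. The chosen windows are disjoint, cover all accepted times, and lie in $\{2-2T,\dots,2T\}$. The sum of squares over them is at most $9\cdot4T$.

(ii) Fix a sample $\xi_i$. Given the past, $Y_t(\xi_i)$ is a centered $\sqrt2$-Lipschitz function of $(u_t,v_t)$. By (4), the conditional mean of $e^{Y_t(\xi_i)^2/8}$ is at most $\sqrt2$. Iterating and applying Markov's inequality,

$$\mathbb P\Big(\sum_{j=t-m+1}^tY_j(\xi_i)^2>9m\Big)\le\big(\sqrt2\,e^{-9/8}\big)^m\le2^{-m}.$$

The indices drawn in round $t$ are independent of all query points up to that round, so the bound applies to them too. The expected number of windows tried is at most $\sum_{m\ge0}2^{-m}=2$, and each costs at most two new queries. Rejection requires the window $m=2T$ to fail. ∎

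## Appendix B. Detailed Proof of the Lower Bound (Theorem 1)

Define

$$\nu_P=\min\Big\{1,\frac{\sqrt{\kappa\log(1/\delta)}}{n\varepsilon},\Big(\frac\kappa{n\varepsilon}\Big)^{2/3}\Big\},\qquad\nu_Q=\min\Big\{1,\sqrt{\frac\kappa Q}\Big\}.$$

Here $\nu_P\ge1/n$ and $\Lambda\le2\log(1/\delta)$, so $\max\{\nu_P,\nu_Q\}\ge\nu/3$. We prove the bound for the larger of the two. In either case we use an integer $k\ge\kappa$ with $k+1\le10^5\kappa/\nu\le d$.

**Reduction to mean estimation.** Let $y$ consist of the first $k$ coordinates of $x-x_0$, and let $h=\tau/(2k)\le L^2/D$. For $\xi\in\mathbb R^k$ with $\|\xi\|\le2$, set

$$f(x;\xi)=R(y)-\frac L5\xi^\top y,\qquad R(y)=\frac{L^2}{4h}\Big(\sqrt{1+4h^2\|y\|^2/L^2}-1\Big).$$

We have $\|\nabla R\|<L/2$ and $0\preceq\nabla^2R\preceq hI_k$. Thus $f$ is $L$-Lipschitz, and we may take $H_0=hI_k\oplus0$.

Let $\mu$ be the mean of the samples. For $\|p\|<L/2$,

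$$\max_y\{p^\top y-R(y)\}=\frac{L^2}{4h}\Big(1-\sqrt{1-4\|p\|^2/L^2}\Big)\le\frac{\|p\|^2}h .$$

Taking $p=L\mu/5$ bounds the initial gap by $2kL^2\|\mu\|^2/(25\tau)$. The dataset is therefore admissible whenever $k\|\mu\|^2\le12\kappa$.

An output $\hat x$ defines the estimator $\hat\mu=(5/L)\nabla R(\hat y)$, and

$$\|\nabla F_S(\hat x)\|=(L/5)\|\hat\mu-\mu\|.$$

It remains to bound the error of $\hat\mu$ from below.

**The cost of privacy ($\nu_P\ge\nu_Q$).** Set

$$k=\Big\lceil\frac{10^4\kappa}{\nu_P}\Big\rceil,\qquad G=\min\Big\{\frac12\log\frac1\delta,\frac\kappa{\nu_P}\Big\}\ge1,\qquad n_0=\lceil n\sqrt{\nu_P}\rceil,$$

$$g=\min\{n_0,\lceil G/\varepsilon\rceil\},\qquad m=\lfloor n_0/g\rfloor,\qquad\beta=mg/n .$$

Then $mg\le n$ and $\sqrt{\nu_P}/2\le\beta\le2\sqrt{\nu_P}$. We claim that

$$\nu_Pm^2\le8\kappa/G,\qquad m\le e^G. \tag{8}$$

The first inequality is immediate if $m=1$. Otherwise $g\ge G/\varepsilon$, so $m\le2n\varepsilon\sqrt{\nu_P}/G$. The definition of $\nu_P$ gives $(n\varepsilon\nu_P)^2\le2\kappa G$, and the first inequality follows. If $G=\kappa/\nu_P$, it implies $m\le2\le e^G$. Otherwise $e^G=\delta^{-1/2}\ge n\ge m$. This proves (8).

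Draw $p$ uniformly from $[-1,1]^k$. Given $p$, draw independent $X_1,\dots,X_m\in\{\pm1\}^k$ with independent coordinates and mean $p$. Let $\bar X$ be their average. The dataset contains $g$ copies of each $X_i/(100\sqrt k)$, padded with zeros. Its mean is $\mu=\beta\bar X/(100\sqrt k)$. Since $k\|\mu\|^2\le8\kappa$, it is admissible.

Let $M$ be the projection of $100\sqrt k\,\hat\mu/\beta$ onto $[-1,1]^k$. Suppose for a contradiction that $\mathbb E\|M-\bar X\|^2\le k/12$. The uniform prior gives

$$\mathbb E[p\mid X_1,\dots,X_m]=\frac m{m+2}\bar X,\qquad\mathbb E\|\bar X\|^2=\frac{k(m+2)}{3m}\ge\frac k3 .$$

By Cauchy–Schwarz, $\mathbb EM^\top\bar X\ge\frac12\mathbb E\|\bar X\|^2$. Given the data, $M$ is independent of $p$. So the scores $Z_i=M^\top(X_i-p)$ satisfy

$$\sum_{i=1}^m\mathbb EZ_i=\frac{2m}{m+2}\,\mathbb EM^\top\bar X\ge\frac k3. \tag{9}$$

Let $M'$ be the estimate when the copies of $X_i$ are replaced by zeros. Given $p$, it is independent of $X_i$. Hoeffding's inequality and (8) give

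$$\mathbb P\Big(M'^\top(X_i-p)>\frac k{6m}\Big)\le e^{-k/(72m^2)}\le e^{-17G}.$$

Apply (3) conditionally on $p,X_1,\dots,X_m$, and use $g\varepsilon\le G+1\le2G$:

$$\sum_{i=1}^m\mathbb P\Big(Z_i>\frac k{6m}\Big)\le me^{g\varepsilon}\big(e^{-17G}+g\delta\big)\le e^{-14G}+en\sqrt\delta<\frac1{12}.$$

Since $Z_i\le2k$, we obtain $\sum_i\mathbb EZ_i<k/6+k/6$, contradicting (9). Hence

$$\mathbb E\|\hat\mu-\mu\|^2\ge\frac{\beta^2}{12\cdot10^4}\ge c\nu_P .$$

This argument does not restrict how the algorithm accesses the data.

**The cost of queries ($\nu_Q>\nu_P$).** Set $m=\lceil1/\nu_Q\rceil\le n$ and $k=\lceil10^4\kappa m\rceil$. Then $mk/2\ge5000Q$.

Draw independent $\zeta_1,\dots,\zeta_m\sim\mathcal N(0,I_k)$, and let $w=m^{-1/2}\sum_j\zeta_j$. The dataset contains $\lfloor n/m\rfloor$ copies of each $\zeta_j/(100\sqrt k)$, padded with zeros. Thus $\mu=\beta w/(100\sqrt{km})$, where $\beta=m\lfloor n/m\rfloor/n\in[1/2,1]$.

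Let $E$ be the event that $w$ and all $\zeta_j$ have norm at most $2\sqrt k$. Lemma 2.2 gives $\mathbb P(E^c)\le(m+1)e^{-k/2}$. On $E$ we have $k\|\mu\|^2\le8\kappa$, and the dataset is admissible.

Extend the algorithm arbitrarily to transcripts on which it is undefined. Stop it, with an arbitrary output, if it tries to exceed $mk/2$ queries. By Markov's inequality, the probability that $E$ fails or the algorithm is stopped is at most

$$(m+1)e^{-k/2}+1/5000<1/24 .$$

Each query reveals at most one linear functional of one $\zeta_j$. By induction on the queries, the $\zeta_j$ remain independent Gaussians given the transcript and the internal randomness. Their covariances are orthogonal projections $\Pi_j$ with $\sum_j\operatorname{tr}\Pi_j\ge mk/2$. The conditional covariance of $w$ therefore has trace at least $k/2$.

Let $\hat w=100\sqrt{km}\,\hat\mu/\beta$ and $X=\|\hat w-w\|^2$. Conditionally, $X$ is the squared norm of a possibly noncentered Gaussian vector. Its mean is at least $k/2$, and its second moment is at most three times its squared mean. The Paley–Zygmund inequality gives $\mathbb P(X\ge k/4)\ge1/12$.

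So with probability at least $1/24$, the dataset is admissible, the algorithm is not stopped, and

$$\|\hat\mu-\mu\|^2\ge\frac1{16\cdot10^4m}\ge c\nu_Q .$$

Averaging gives an admissible dataset with the claimed expected error. ∎

## Appendix C. Detailed Proof and Analysis of DPDuel (Theorem 2)

**Privacy guarantee.** Let $S,S'$ differ by replacing $\xi$ with $\xi'$. Condition on all the data-independent variables $u_t,v_t,J_j,U_j,w_j$. The output is then a function of the bits.

Fix the bits before round $t$. They determine every query point up to round $t$, and hence the function $\tilde Y_t(\cdot)$. Since the batch is fresh, the conditional probability of $B_t=1$ is the average of $\phi(\hat Y_t)$ over that batch. Call it $p_t$ under $S$ and $p_t'$ under $S'$.

Both $\phi_1$ and $\phi_2$ are $1/(4a)$-Lipschitz with values in $[1/4,3/4]$. The changed index appears $b/n$ times in expectation, so

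$$|p_t-p_t'|\le\frac{e_t}4,\qquad e_t:=\frac{|\tilde Y_t(\xi)-\tilde Y_t(\xi')|}{na}.$$

The log-likelihood ratio $\mathcal L_t$ of the new bit thus satisfies $|\mathcal L_t|\le e_t$. Its conditional mean under $S$ is a KL divergence, which is at most $(p_t-p_t')^2/(p_t'(1-p_t'))\le e_t^2/3$. By Lemma A.3(i) and $T\le2\kappa/a^2$, every sequence of bits satisfies

$$\sum_te_t^2\le\frac{144T}{n^2a^2}\le\eta^2,\qquad\eta:=\frac{17\sqrt\kappa}{na^2}. \tag{10}$$

Let $\mathcal L=\sum_t\mathcal L_t$. Then $|\mathcal L|\le\sqrt{2T}\,\eta\le34\kappa/(na^3)$, which proves the pure DP claim.

For approximate DP we use the standard moment calculation [5, 12]. For $\gamma\ge1$, Hoeffding's lemma bounds the conditional mean of $e^{\gamma\mathcal L_t}$ by $e^{\gamma e_t^2/3+\gamma^2e_t^2/2}\le e^{\gamma^2e_t^2}$. Hence $\exp(\sum_{j\le t}(\gamma\mathcal L_j-\gamma^2e_j^2))$ is a supermartingale, and (10) gives $\mathbb Ee^{\gamma\mathcal L}\le e^{\gamma^2\eta^2}$.

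The hypothesis on $a$ says that $\eta\le\varepsilon/(2\sqrt\Lambda)$. Take $\gamma=2\Lambda/\varepsilon\ge1$. For any event $O$,

$$\mathbb P_S(O)-e^\varepsilon\mathbb P_{S'}(O)\le\mathbb E(1-e^{\varepsilon-\mathcal L})_+\le\mathbb E(\mathcal L-\varepsilon)_+\le\frac{e^{\gamma^2\eta^2-\gamma\varepsilon}}\gamma\le\frac\varepsilon{2\Lambda}e^{-\Lambda}\le\delta .$$

Averaging over the conditioned variables completes the privacy proof.

**Query complexity.** By Lemma A.3(ii), the expected number of queries is at most $2T\cdot b\cdot4\le32\kappa/a^4$.

**Utility guarantee.** Couple the algorithm with the run that uses the same randomness and no filter. By Lemma A.3(ii) and $b\le T$, the runs differ with probability at most

$$2Tb\,4^{-T}\le2/T\le2a^2 .$$

We analyze the unfiltered run, using the notation of Appendix A with $F=F_S$. Put $\bar Y_t=\frac1n\sum_iY_t(\xi_i)$, and let $\mathbb E_t$ denote expectation given everything before round $t$. By (4) and the independence of the sampled indices,

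$$\mathbb E_t|\hat Y_t-\bar Y_t|\le\sqrt{2/b}\le\sqrt2\,a. \tag{11}$$

*Step 1: one descent step.* For $t\le T$, write $V_t=V(x_{t-1})$, $A_t=A(x_{t-1})$ and

$$Z_t=\frac{F(x_t)-\bar F(x_{t-1})}{sL}.$$

Define $Z^u$ and $Z^v$ in the same way, with $x_t$ replaced by $x_{t-1}+su_t$ and $x_{t-1}+sv_t$. Given the past, they are independent and centered, and $\bar Y_t=Z^u-Z^v$. Jensen's inequality gives $\mathbb E_t|\bar Y_t|\ge V_t$. Also,

$$Z_t=\tfrac12(Z^u+Z^v)-(B_t-\tfrac12)\bar Y_t .$$

For real $y,\hat y$, we have

$$y\operatorname{clip}(\hat y/a)\ge|\hat y|-a/4-|y-\hat y|\ge|y|-2|y-\hat y|-a/4 .$$

Together with (11), this yields

$$\mathbb E_tZ_t=-\tfrac14\mathbb E_t\big[\bar Y_t\operatorname{clip}(\hat Y_t/a)\big]\le-V_t/4+a. \tag{12}$$

*Step 2: concentration.* Since $Z_t\in\{Z^u,Z^v\}$, Cauchy–Schwarz gives

$$\mathbb E_t\big[Z_t^2e^{|Z_t|}\big]\le2\,\mathbb E_t\big[(Z^u)^2e^{|Z^u|}\big]\le2\sqrt{V_t}\,\big(\mathbb E_t\big[|Z^u|^3e^{2|Z^u|}\big]\big)^{1/2}\le32\sqrt{V_t}.$$

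The last step uses $y^3\le1.35e^y$ for $y\ge0$, and $\mathbb E_te^{3|Z^u|}\le2e^{9/2}$ from Lemma 2.2.

Take $\gamma=\sqrt a/32$, so that $16\gamma\sqrt{V_t}\le V_t/8+a/2$. Using $e^y\le1+y+y^2e^{|y|}/2$ and (12),

$$\mathbb E_te^{\gamma Z_t}\le1+\gamma(-V_t/4+a)+16\gamma^2\sqrt{V_t}\le\exp\big(\gamma(-V_t/8+3a/2)\big).$$

Apply Markov's inequality to the resulting supermartingale. Except with probability $e^{-\gamma aT}\le e^{-1/(32\sqrt a)}$,

$$\sum_{t=1}^T(Z_t+V_t/8)\le\frac{5aT}2. \tag{13}$$

Since $\tau s=aL$, we have $F(x_t)-F(x_{t-1})=sL(Z_t-A_t+a/2)$. The total change is at least $-D\ge-sLaT$. Thus $\sum_tA_t\le\sum_tZ_t+3aT/2$ on every path. On the event (13), it follows that $\sum_t(A_t+V_t/8)\le4aT$. As $A_t\ge0$,

$$\frac1T\sum_{t=1}^T(V_t+2A_t)\le32a. \tag{14}$$

*Step 3: the candidates.* Condition on a trajectory satisfying (14). The candidates are independent. By Lemma A.1, each has gradient norm at most $128aL$ with probability at least $1/2$. So at least one does, except with probability $2^{-K}$.

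Lemma A.2 and the choice of $\lambda$ give $\mathbb E\operatorname{err}(z_j)\le a^3/(4K)$. By Markov's inequality and a union bound, all candidates have $\operatorname{err}(z_j)\le a/4$, except with probability $a^2$.

*Step 4: selection.* Condition on candidates with these two properties. For a candidate $z$, the $K$ bits are independent with mean $1/4+q(z)/2$, where

$$q(z)=\mathbb E\min\{1,|\hat Y_t|/(1000a)\}.$$

Let $g=\|\nabla F(z)\|/L$ and $X=(u_t-v_t)^\top\nabla F(z)/L\sim\mathcal N(0,2g^2)$. By (11),

$$\mathbb E|\hat Y_t-X|\le\sqrt2\,a+2\operatorname{err}(z)\le2a .$$

If $g\le128a$, then $q(z)\le(128\sqrt2+2)/1000<0.19$. If $g>1000a$, then

$$q(z)\ge\mathbb P\big(|\mathcal N(0,1)|\ge1/\sqrt2\big)-0.002>0.47 .$$

The bit means in these two cases differ by more than $0.14>2/15$. By Hoeffding's inequality, all empirical frequencies are within $1/15$ of their means, except with probability $2Ke^{-2K/225}$. When they are, the selected candidate has $g\le1000a$.

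Collecting the failure probabilities and using $K\ge1/(2a)$,

$$\mathbb P\big(\|\nabla F_S(\hat x)\|>1000aL\big)\le3a^2+e^{-1/(32\sqrt a)}+2^{-K}+2Ke^{-2K/225}\le Ca^2 .$$

Since $\|\nabla F_S(\hat x)\|\le L$ almost surely, the bound in expectation follows.

For the last claim of the theorem, take $a^2=34\nu$ if $34\nu\le1$. One of the two privacy conditions then holds, and $32\kappa/a^4\le Q$. If $34\nu>1$, return $x_0$ plus a standard Gaussian vector without making any query. Its squared gradient norm is at most $L^2\le34L^2\nu$. ∎

## Appendix D. Extension to the Population Setting

**Corollary D.1.** *Let $S\sim\mathcal P^n$, and let $f(\cdot;\xi)$ be differentiable and $L$-Lipschitz for every $\xi$. Suppose Assumption 3.1 holds almost surely, and put $F_{\mathcal P}=\mathbb E_{\xi\sim\mathcal P}f(\cdot;\xi)$. For $\varepsilon\le2\Lambda$, there is an $(\varepsilon,\delta)$-DP algorithm with at most $Q$ expected queries and*

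$$\mathbb E\|\nabla F_{\mathcal P}(\hat x)\|^2\le CL^2\big(\nu+\kappa^{1/3}n^{-2/3}\big).$$

*Proof.* Set $a^2=34\nu+\kappa^{1/3}n^{-2/3}$. The claim is trivial if $a>1$. Otherwise run Algorithm 1, which meets the privacy and query requirements by Theorem 2. We follow the mutual information approach of [22].

By (10) and the chain rule, the KL divergence between the outputs on neighboring datasets is at most $\eta^2$. Independence of the samples and convexity of KL then give

$$I(S;\hat x)\le\sum_{i=1}^nI(\xi_i;\hat x\mid S_{-i})\le n\eta^2 .$$

For fixed $x$, let $G(x,S)=\|\nabla F_S(x)-\nabla F_{\mathcal P}(x)\|$. Its mean is at most $L/\sqrt n$, and changing one sample changes it by at most $2L/n$. By the bounded differences inequality, $G-\mathbb EG$ satisfies the moment bound in Lemma 2.2 with $\sigma^2=L^2/n$. So (4) gives

$$\mathbb E\exp\big(nG(x,S)^2/(8L^2)\big)\le e^{1/4}\sqrt2\le e .$$

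The Donsker–Varadhan inequality now yields

$$\mathbb EG(\hat x,S)^2\le\frac{8L^2}n\big(1+I(S;\hat x)\big)\le8L^2\Big(\frac1n+\frac{289\kappa}{n^2a^4}\Big)\le CL^2\kappa^{1/3}n^{-2/3}.$$

Combine this with Theorem 2 and $\|\nabla F_{\mathcal P}(\hat x)\|^2\le2\|\nabla F_S(\hat x)\|^2+2G(\hat x,S)^2$. ∎
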